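\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{From Coupling to Composition: A Short Proof and a Correction of
Weak Submodularity for Harm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under threshold dynamics, one seed can make another more valuable, so
greedy seed selection cannot be justified by submodularity. For their
RASH diffusion model, Zahoor, Bashir, and Gillani state that harm
reduction is nevertheless weakly submodular, with an explicit constant
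$(\gamma^+)^T$ at horizon $T$. We replace their coupling and telescoping
argument by one composition rule, applied once per time step. Their
theorem cannot be proved exactly as printed: it compares two nested base
sets, and in that form its constant fails on a three-node network. Under
unchanged hypotheses, we prove the nested form with a corrected constant
that is optimal in the worst case. The same proof gives the printed
constant, and a better one, for weak submodularity in the usual sense of
Das and Kempe. The published greedy guarantee therefore holds in full.
Both of our constants are bounded below independently of the network,
whereas $\gamma^+$ decays exponentially with its size. We also prove that
Harm Minimization is NP-hard for every harm exponent $p\ge1$.
\end{abstract}

\begin{IEEEkeywords}
Information Diffusion, Harm Minimization, Weak Submodularity, Greedy
Algorithms
\end{IEEEkeywords}

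\section{Introduction}
\label{sec:intro}

A protective campaign on a social network has a small budget of seeds and
a population whose members need different amounts of information to be
safe. Zahoor, Bashir, and Gillani~\cite{rash} describe this situation by
the \emph{Risk-Aware Signed Heterogeneous (RASH)} diffusion model and the
\emph{Harm Minimization (HM)} objective. Awareness is a real number that
passes from node to node through a threshold gate, and harm is a weighted
sum of the shortfalls that remain at time $T$.

The gate destroys diminishing returns, because two seeds may together
open a gate that neither opens alone. The main theorem of~\cite{rash}
(Theorem~1 there) limits this effect. It asserts that, with a smooth gate
and edges of one sign, the harm reduction $R_p$ is $(\gamma^+)^T$-weakly
submodular. Here $\gamma^+$ is the smallest adaptation rate times the
smallest slope of a gate. The argument orders trajectories by one
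induction, couples four of them by another, transfers the coupling to the
harm for a single added seed, and then telescopes.

We argue instead about the set functions themselves. RASH builds $R_p$
from indicator functions by nonnegative linear combinations and
non-decreasing maps of one variable. The first operation preserves weak
submodularity. The second multiplies its constant by a ratio of chord
slopes. Since the gate is applied $T$ times, the constant is a $T$-th
power.

The printed statement also needs a correction. The definition
in~\cite{rash} compares gains at a base set $A$ with gains at any superset
$B$. The usual definition~\cite{daskempe}, which is all that the greedy
analysis needs, has $A=B$. We prove the printed constant for $A=B$ with no
additional hypothesis. For $A\subsetneq B$ it is false in general
(Example~\ref{ex:false}), and we determine what must replace it.

Our contributions are the following.
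\begin{itemize}
\item We prove monotonicity and both forms of weak submodularity by a
single short induction (Theorem~\ref{thm:main}).
\item We recover the printed constant when $A=B$, when the original
argument is valid, and when the network is large
(Corollary~\ref{cor:printed}). Our constant for the nested form is best
possible (Proposition~\ref{prop:sharp}).
\item We show that HM is NP-hard for all $p\ge1$
(Theorem~\ref{thm:hard}). The case $p>1$ was left open in~\cite{rash}.
\item We obtain the greedy guarantee of~\cite{rash} in a stronger form
that does not deteriorate as the network grows
(Corollary~\ref{cor:greedy}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Three lines of research bear on our argument.

\subsection{Influence Maximization}

Kempe et al.~\cite{kkt} proved that expected spread is submodular in the
Independent Cascade and Linear Threshold models, which makes the greedy
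bound of Nemhauser et al.~\cite{nwf} available. Mossel and
Roch~\cite{mossel} showed that, with uniformly random thresholds,
submodularity of the local activation functions passes to the global
spread. Such properties can fail: Erkol et al.~\cite{erkol} found that SIR
spread on temporal networks need not even be weakly submodular. For RASH,
the only earlier analysis we know is~\cite{rash}, to which the model, the
objective, and the idea of losing one factor per time step are due.

\subsection{Weak Submodularity}

Das and Kempe~\cite{daskempe} introduced the submodularity ratio $\gamma$
and the greedy guarantee $1-e^{-\gamma}$. A stronger notion, the
diminishing-return ratio, compares the gains of one element at two nested
sets and goes back to Lehmann et al.~\cite{lehmann}. Kuhnle et
al.~\cite{kuhnle} compare the two ratios and bound versions of them for a
cascade model with incentives. The definition used in~\cite{rash} is
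equivalent to the stronger notion. Its continuous counterpart, a ratio of
derivatives at ordered points, appears in Hassani et al.~\cite{hassani}.
Our constant $\rho$ is that quantity for the gate.

\subsection{Composition Rules}

It is classical that a non-decreasing concave function of a monotone
submodular function is submodular~\cite[Prop.~B.6]{bach}. Alternating this
rule with nonnegative sums produces deep submodular
functions~\cite{dolhansky,dsf}. Closest to our method, De and
Chakrabarti~\cite[Prop.~3]{de} compare chord slopes to show that concave
composition preserves the diminishing-return ratio. We borrow both the
layer-by-layer scheme and the chord comparison. What we add is a form of
the rule that admits non-concave maps and treats both ratios at once,
together with the chord bounds for the RASH gate. Apart from the
NP-completeness of \textsc{Dominating Set}, our proofs use no cited
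result.

\section{Preliminaries}
\label{sec:prelim}

We recall the setting in which the main theorem of~\cite{rash} is stated.
Table~\ref{tab:notation} lists the symbols.

\begin{table}[t]
\centering
\caption{Notation.}
\label{tab:notation}
\footnotesize
\begin{tabularx}{\columnwidth}{@{}lX@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$a_{ji}$, $\Gamma_i^+$ & Weight of edge $(j,i)$; in-neighbors of $i$\\
$x_i^S(t)$, $I_i^S(t)$ & State and input of $i$ under seed set $S$\\
$\alpha_i$, $\theta_i$, $\kappa_i$ & Adaptation rate, threshold, gate steepness\\
$F_i$, $q_i$ & Gate of $i$ and its logistic factor\\
$b_i$, $w_i$, $p$ & Safety threshold, vulnerability, harm exponent\\
$H_p$, $R_p$ & Harm and harm reduction\\
$\gamma^+$ & Per-step constant of~\cite{rash}\\
$\rho$, $\eta$ & Per-step constants of this paper\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Diffusion Model}
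The network is a directed graph on a finite set $V$ with weights
$a_{ji}\ge0$. All edges are supportive, which is the \emph{positive
regime} of~\cite{rash}. Node $i$ has parameters
$\alpha_i,\theta_i\in(0,1)$ and $\kappa_i>0$. With
$\phi(r)=1/(1+e^{-r})$, its gate is
\[
F_i(y)=q_i(y)\tanh y,\qquad
q_i(y)=\phi\big(\kappa_i(\tanh y-\theta_i)\big).
\]
A seed set $S$ gives $x_i^S(0)=\mathbf 1[i\in S]$, and then
\begin{equation}
\begin{aligned}
I_i^S(t)&=\textstyle\sum_{j\in\Gamma_i^+}a_{ji}\,x_j^S(t),\\
x_i^S(t{+}1)&=(1-\alpha_i)\,x_i^S(t)+\alpha_iF_i\big(I_i^S(t)\big).
\end{aligned}
\label{eq:update}
\end{equation}
Each $F_i$ maps $[0,\infty)$ into $[0,1)$. Hence states stay in $[0,1]$
and inputs stay in $[0,R^+]$, where $R^+=M|V|$ and $M=\max a_{ji}$.

\paragraph{Harm}
For arbitrary $b_i\in(0,1]$, $w_i\ge0$, and $p\ge1$, put
\[
H_p(S)=\sum_{i\in V}w_i\max\{0,\,b_i-x_i^S(T)\}^p
\]
and $R_p(S)=H_p(\emptyset)-H_p(S)$. The HM problem is to minimize $H_p$,
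or equivalently to maximize $R_p$, over sets of at most $k$ seeds.

\paragraph{Marginal Gains}
Write $f(U\mid S)=f(S\cup U)-f(S)$, and abbreviate $f(\{v\}\mid S)$ to
$f(v\mid S)$. A \emph{triple} $(A,B,U)$ consists of sets
$A\subseteq B\subseteq V$ and $U\subseteq V\setminus B$.

\begin{definition}[Weak Submodularity]
A monotone function $f:2^V\to\mathbb R$ is $\gamma$-weakly submodular in
the \emph{nested} sense~\cite{rash} if
\begin{equation}
\sum_{v\in U}f(v\mid A)\;\ge\;\gamma\,f(U\mid B)
\label{eq:ws}
\end{equation}
for every triple. It is so in the \emph{standard} sense~\cite{daskempe} if
\eqref{eq:ws} holds for every triple with $A=B$.
\end{definition}

\section{Proposed Work}
\label{sec:work}

We first explain why the printed constant must be amended. We then prove
the theorem and draw its consequences for seed selection. The proof
consists of Lemmas~\ref{lem:comp} and~\ref{lem:chord} and the induction in
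Theorem~\ref{thm:main}.

\subsection{Properties of Harm Reduction under RASH}

\subsubsection{Setup and Notation}

Differentiation gives $q_i'=\kappa_iq_i(1-q_i)\sech^2$, and so, on
$[0,\infty)$,
\begin{equation}
F_i'=\big[q_i+\kappa_iq_i(1-q_i)\tanh\big]\sech^2\;>\;0.
\label{eq:deriv}
\end{equation}

\begin{definition}[Constants]
Let $L^-$ and $L^+$ be the least and greatest values of $F_i'(y)$ over
$i\in V$ and $y\in[0,R^+]$. The constant of~\cite{rash} is
$\gamma^+=\alpha_{\min}L^-$, where $\alpha_{\min}=\min_i\alpha_i$. Our
constants, both in $(0,1]$, are
\[
\rho=\min_{i}\;\min_{0\le y\le z\le R^+}\frac{F_i'(y)}{F_i'(z)},
\qquad
\eta=\min_i\frac1{1+e^{\kappa_i\theta_i}}.
\]
\end{definition}

Note that $\eta=\min_iq_i(0)=\min_iF_i'(0)$.

In the proof of~\cite[Lemma~1(b)]{rash}, the upper bound on the marginal
effect at $B$ omits the largest slope of the gate. That step is justified
when $L^+\le1$. For steep gates the conclusion of the theorem can fail.

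\begin{example}[Failure of the Printed Constant]
\label{ex:false}
Let $V=\{u,v,i\}$ and $z=\artanh\frac12$. There are two edges, with
weights $a_{ui}=z$ and $a_{vi}=\varepsilon\in(0,z)$. Every node has
$\alpha=\theta=\frac12$, $\kappa=20$, and $b=1$. Take $T=p=1$, $w_i=1$,
and $w_u=w_v=0$, so that $R_1(S)=x_i^S(1)$.

Here $R^+=3z$ and $\tanh R^+=\frac{13}{14}$. With $r=\tanh y$,
\eqref{eq:deriv} gives $F'(y)\ge(1-r^2)\,\phi(20r-10)$. This bound is
log-concave in $r$, so its minimum on $[0,\frac{13}{14}]$ is at an
endpoint. It equals $\eta=\phi(-10)$ at the left endpoint and exceeds
$\frac{27}{392}>\eta$ at the right one. Thus $L^-=F'(0)=\eta$ and
$\gamma^+=\eta/2$. But $F'(z)=\frac94$, so as $\varepsilon\to0$,
\[
\frac{R_1(v\mid\emptyset)}{R_1(v\mid\{u\})}
=\frac{F(\varepsilon)}{F(z+\varepsilon)-F(z)}
\longrightarrow\frac49\,\eta<\gamma^+ .
\]
For small $\varepsilon$, the triple $(\emptyset,\{u\},\{v\})$ therefore
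violates \eqref{eq:ws} with $\gamma=(\gamma^+)^T$.\footnote{By continuity,
the violation persists for small positive $w_u,w_v$. The theorem
of~\cite{rash} is stated for arbitrary $w_i\ge0$. Setting $w_i$ equal to
the susceptibility $\lambda_i$, as suggested elsewhere in that paper,
would make $R_p$ identically zero in the positive regime.}
\end{example}

\subsubsection{Composition and Chord Bounds}

Fix a triple $(A,B,U)$. For $\gamma\in(0,1]$, let $\mathcal C_\gamma$ be
the set of monotone functions $f:2^V\to\mathbb R$ that satisfy
\eqref{eq:ws} for this triple. Since \eqref{eq:ws} is linear in $f$, this
set is closed under nonnegative linear combinations. It contains the
constants, and it grows as $\gamma$ decreases.

\begin{lemma}[Composition]
\label{lem:comp}
Let $f\in\mathcal C_\gamma$, and put $y=f(A)$, $z=f(B)$, and
$d=f(U\mid B)$. Let $h$ be non-decreasing on an interval containing the
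values of $f$. Suppose that $c\in(0,1]$ and that, for all $\tau\in[0,1]$,
\begin{equation}
h(y+\tau d)-h(y)\;\ge\;c\,\tau\,\big[h(z+d)-h(z)\big].
\label{eq:chord}
\end{equation}
Then $h\circ f\in\mathcal C_{c\gamma}$.
\end{lemma}

\begin{proof}
The function $h\circ f$ is monotone, which settles the case $d=0$.
Otherwise let $\tau_v=\min\{1,f(v\mid A)/d\}$. Then
$\sum_{v\in U}\tau_v\ge\gamma$, either because some $\tau_v$ equals $1$ or
by \eqref{eq:ws}. Now sum
\[
(h\circ f)(v\mid A)\ge h(y+\tau_vd)-h(y)\ge c\,\tau_v\,(h\circ f)(U\mid B)
\]
over $v\in U$.
\end{proof}

\begin{lemma}[Chord Bounds]
\label{lem:chord}
Let $0\le y\le z$ and $d\ge0$. Then \eqref{eq:chord} holds for all
$\tau\in[0,1]$ in each of these cases:
\begin{enumerate}
\item[(a)] $h$ is concave and $c=1$;
\item[(b)] $h=F_i$, $c=\rho$, and $z+d\le R^+$;
\item[(c)] $h=F_i$, $c=\eta$, and $y=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
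\textit{Part (a).} The slope of a chord of a concave function does not
increase when its endpoints move to the right.

\textit{Part (b).} Integrate $F_i'(y+r\tau d)\ge\rho F_i'(z+rd)$ over
$r\in[0,1]$ and multiply by $\tau d$.

\textit{Part (c).} Drop the index $i$. The function
$q'/q=\kappa(1-q)\sech^2$ is positive and decreasing on $[0,\infty)$, and
$\eta\le q\le1$ there. Hence $q'(s)\ge\eta\,q'(s')$ for $0\le s\le s'$.
Integrating as in (b), we see that $q$ satisfies \eqref{eq:chord} with
$c=\eta$. Put $m=y+\tau d$ and $n=y+d$. Using (a) for $\tanh$, and
$q(m)\ge\eta\,q(n)$, we get
\begin{align*}
&F(m)-F(y)\\
&\ =q(m)[\tanh m-\tanh y]+[q(m)-q(y)]\tanh y\\
&\ \ge\eta\tau\big(q(n)[\tanh n-\tanh y]+[q(n)-q(y)]\tanh y\big)\\
&\ =\eta\tau\,[F(n)-F(y)].\qedhere
\end{align*}
\end{proof}

\subsubsection{Monotonicity and Weak Submodularity}

The two properties now follow together. The nested form needs only parts
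(a) and (b) of Lemma~\ref{lem:chord}, and the standard form only parts (a)
and (c).

\begin{theorem}[Weak Submodularity of Harm Reduction]
\label{thm:main}
For every $p\ge1$ and every horizon $T$, the function $R_p$ is monotone,
$\rho^T$-weakly submodular in the nested sense, and $\eta^T$-weakly
submodular in the standard sense.
\end{theorem}

\begin{proof}
Fix a triple. Let $c=\rho$ for the nested claim, and $c=\eta$ for the
standard claim, where $A=B$. Regard states and inputs as functions of the
seed set. We show that $x_i(t)\in\mathcal C_{c^t}$ for all $i$.

For $t=0$, both sides of \eqref{eq:ws} equal $\mathbf 1[i\in U]$. If the
claim holds at time $t$, then the nonnegative combination $I_i(t)$ lies in
$\mathcal C_{c^t}$. By Lemma~\ref{lem:comp} and Lemma~\ref{lem:chord}(b)
or (c), $F_i\circ I_i(t)$ lies in $\mathcal C_{c^{t+1}}$. By
\eqref{eq:update}, so does $x_i(t{+}1)$.

Finally, $h_i(x)=-\max\{0,b_i-x\}^p$ is non-decreasing and concave. So
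Lemma~\ref{lem:comp} and Lemma~\ref{lem:chord}(a) give
\[
R_p=H_p(\emptyset)+\sum_{i\in V}w_i\,h_i\circ x_i(T)\in\mathcal C_{c^T}.
\qedhere
\]
\end{proof}

\begin{remark}[Negative Regime]
In~\cite{rash}, the guarantee for the negative regime is obtained by
replacing $\Gamma_i^+$ with the set $\Gamma_i^-$ of discouraging
in-neighbors. The weights remain nonnegative, so the proof above applies
unchanged. It also allows unseeded nodes to start at any fixed values in
$[0,1]$, since each $x_i(0)$ is then still in $\mathcal C_1$.
\end{remark}

\subsubsection{Strength of the Constants}

We now compare Theorem~\ref{thm:main} with the printed statement. Write
$\bar\kappa=\max_i\kappa_i$. The bracket in \eqref{eq:deriv} lies between
$\eta$ and $1+\bar\kappa/4$, while $\sech^2y$ is decreasing and at most
$4e^{-2y}$. Consequently,
\begin{equation}
\rho\ge\frac{\eta}{1+\bar\kappa/4},\qquad
\gamma^+\le(4+\bar\kappa)\,e^{-2M|V|}.
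\label{eq:size}
\end{equation}
Thus $\rho$ and $\eta$ are bounded below in terms of the gates alone,
whereas $\gamma^+$ is exponentially small in $M|V|$.

\begin{corollary}[The Printed Constant]
\label{cor:printed}
The function $R_p$ satisfies \eqref{eq:ws} with $\gamma=(\gamma^+)^T$
under any one of the following conditions:
\begin{enumerate}
\item[(i)] $A=B$;
\item[(ii)] $\alpha_{\min}L^+\le1$;
\item[(iii)] $M|V|\ge\bar\kappa+2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), $\eta=\min_iF_i'(0)\ge L^-\ge\gamma^+$. For (ii),
$\rho\ge L^-/L^+\ge\gamma^+$. For (iii), insert
$\eta\ge\frac12e^{-\bar\kappa}$ and $1+\bar\kappa/4\le e^{\bar\kappa/4}$
into \eqref{eq:size} to get
$\rho\ge\frac12e^{-5\bar\kappa/4}\ge4e^{-4-7\bar\kappa/4}\ge\gamma^+$.
\end{proof}

Condition (ii) includes the case $L^+\le1$ that the argument
of~\cite{rash} supports. The next result shows that, in the nested sense,
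no bound in terms of the gate, the adaptation rate, and the horizon can
improve on Theorem~\ref{thm:main}.

\begin{proposition}[Optimality]
\label{prop:sharp}
Fix a gate $F$, a rate $\alpha\in(0,1)$, and $T\ge1$. Let
$\rho_F=\inf_{0\le y\le z}F'(y)/F'(z)$. The largest $\gamma$ such that
$R_1$ is $\gamma$-weakly submodular in the nested sense, on every instance
whose nodes all use $F$ and $\alpha$, is $\rho_F^{\,T}$.
\end{proposition}

\begin{proof}
This value is valid by Theorem~\ref{thm:main}, since $\rho\ge\rho_F$.
Conversely, let $0<y<z$. Take a path $v_0\to\dots\to v_T$ with weights
$\varepsilon$. Add two nodes $u,u'$, and for $1\le t\le T$ add edges of
weights
\[
a_{uv_t}=y(1-\alpha)^{1-t},\qquad a_{u'v_t}=(z-y)(1-\alpha)^{1-t}.
\]
Let every $b_i$ be $1$ and let $w$ be the indicator of $v_T$, so that
$R_1(S)=x_{v_T}^S(T)$. Put $A=\{u\}$ and $B=\{u,u'\}$.

A seed with no in-neighbors has state $(1-\alpha)^t$ at time $t$. So the
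input to $v_t$ at time $t-1$ lies in $[y,y+\varepsilon]$ under both $A$
and $A\cup\{v_0\}$. Let $\delta_t$ be the change in $x_{v_t}(t)$ caused by
adding $v_0$ to $A$. Then $\delta_0=1$. Since $v_0$ cannot affect $v_t$
before time $t$, the mean value theorem gives
$\delta_t=\alpha\varepsilon\,(F'(y)+o(1))\,\delta_{t-1}$ as
$\varepsilon\to0$. The same holds for $B$ with $z$ in place of $y$. Hence
\[
\frac{R_1(v_0\mid A)}{R_1(v_0\mid B)}\longrightarrow
\Big(\frac{F'(y)}{F'(z)}\Big)^{T}.
\]
By continuity, the infimum of this limit over $0<y<z$ is $\rho_F^{\,T}$.
\end{proof}

\subsubsection{NP-Hardness}

Hardness is stated in~\cite[Theorem~2]{rash} for $p=1$. The argument there
identifies RASH with the Independent Cascade process, although RASH is
deterministic and its states decay. A direct covering reduction, in the
spirit of~\cite{kkt}, avoids this identification and handles every
exponent.

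\begin{theorem}[NP-Hardness]
\label{thm:hard}
For every fixed $p\ge1$, HM is NP-hard, even when $T=1$ and all edge and
vulnerability weights equal $1$.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a graph has a set of at most $k$
vertices that is \emph{dominating}, meaning that every other vertex has a
neighbor in it~\cite{gj}. Replace each edge by two opposite arcs of
weight~$1$. Set $\alpha_i=\theta_i=\frac12$, $\kappa_i=w_i=1$, and
$b_i=\frac18$. Since $\tanh1>\frac12$, we have $F_i(1)>\frac14$. At
time~$1$, a seed therefore has state at least $\frac12$, a neighbor of a
seed has state above $\frac18$, and every other node has state $0$. So
$H_p(S)$ is $8^{-p}$ times the number of vertices that $S$ does not
dominate. An optimal seed set is thus dominating exactly when some
dominating set of size at most $k$ exists.
\end{proof}

\subsection{Seed Selection}

Let $1\le k\le|V|$. The greedy algorithm starts from $A_0=\emptyset$ and
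forms $A_{j+1}$ by adding a node $v\notin A_j$ that maximizes
$R_p(v\mid A_j)$. Its analysis is the usual one~\cite{nwf,daskempe} and
involves only triples with $A=B$. We therefore
obtain~\cite[Corollary~1]{rash} on every instance, including that of
Example~\ref{ex:false}.

\begin{corollary}[Approximation Ratio]
\label{cor:greedy}
Let $A^\star$ be an optimal set of at most $k$ seeds, and let
$\gamma=\max\{\rho,\eta\}^T$. Then
\[
R_p(A_k)\ge(1-e^{-\gamma})R_p(A^\star)
\ge\big(1-e^{-(\gamma^+)^T}\big)R_p(A^\star).
\]
\end{corollary}

\begin{proof}
Put $D_j=R_p(A^\star)-R_p(A_j)$ and $U=A^\star\setminus A_j$. The greedy
choice and Theorem~\ref{thm:main} give
\begin{align*}
k\,(D_j-D_{j+1})&\ge\sum_{v\in U}R_p(v\mid A_j)\\
&\ge\gamma\,R_p(U\mid A_j)\ge\gamma D_j .
\end{align*}
Hence $D_k\le(1-\gamma/k)^kD_0\le e^{-\gamma}R_p(A^\star)$. The second
inequality of the statement follows from $\eta\ge\gamma^+$.
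\end{proof}

\section{Conclusion}

Weak submodularity of harm reduction is a closure property. Sums and the
concave final step cost nothing, and each of the $T$ passes through the
gate costs one ratio of chord slopes. This proves the main theorem
of~\cite{rash} with an improved constant in the standard sense and with
the worst-case optimal constant in the nested sense. It also shows that
the greedy guarantee need not weaken as the network grows.

\textbf{Limitations.} We have not proved the nested inequality with
constant $(\gamma^+)^T$ on all instances, because Example~\ref{ex:false}
refutes it. As in~\cite{rash}, the guarantees require nonnegative states
and weights and a gate of finite steepness, and they decay exponentially
in $T$.

\textbf{Future work.} Proposition~\ref{prop:sharp} shows that exponential
decay is unavoidable for the nested ratio. It does not determine the
worst-case performance of the greedy algorithm itself. Nor does our method
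cover inputs of both signs, for which the closure under sums is lost.

\end{document}
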